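# Optimal inference in semiparametric isotonic regression with arbitrary interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence limits for the coefficient of a bounded scalar regressor in a partially linear model whose nonparametric part is a sum of monotone functions of prescribed, possibly overlapping, blocks of covariates. Coverage is required conditionally on the design and uniformly over all monotone components. Length is evaluated under an i.i.d. design in which the covariates have a density bounded away from zero and infinity and do not determine the regressor. We find the optimal exponent for every family of blocks. Let $q_1\ge q_2\ge\cdots$ be the block sizes, let $a_k$ be the number of covariates in the first $k$ blocks, and put $\rho=\min_k\{\max(a_k,2)+\max(q_{k+1},2)\}$. The rate $n^{-2/\rho}$ is attained without any smoothness assumption. For normal errors and components with slopes bounded away from zero, it cannot be improved by more than a logarithmic factor. That factor is absent for disjoint blocks and for models with all interactions of a given order. The rate is therefore not determined by the largest block. If the components are also continuously differentiable, a data-driven limit is optimal including the constant, and it matches the semiparametric efficiency bound if and only if the model is additive.

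*Keywords:* Isotonic regression; Semiparametric model; Interactions; Honest confidence interval; Modulus of continuity

## 1. Introduction

Consider the regression model

$$Y=X\beta+H(W)+\varepsilon,\tag{1.1}$$

where $X\in[-1,1]$ is a treatment or exposure, $W\in[0,1]^J$, and $H$ is unknown. We call a function monotone if it is nondecreasing in every coordinate. Given a family $\mathscr S=\{S_1,\dots,S_K\}$ of distinct nonempty blocks with union $\{1,\dots,J\}$, we assume that

$$H(w)=\sum_{k=1}^K h_k(w_{S_k}),\qquad h_k:[0,1]^{S_k}\to\mathbb R\ \text{ monotone}.\tag{1.2}$$

Singleton blocks give the additive isotonic model of Bacchetti (1989). A single block gives the general isotonic model.

Huang (2002) proved that the least squares estimator of $\beta$ is asymptotically normal when $J=1$. Cheng (2009) established consistency in the general model and conjectured that, for $J\ge3$, either asymptotic normality fails or the estimation of $H$ suffers from the curse of dimensionality. This led him to impose additivity. Building on Mammen and Yu (2007), he then obtained root-$n$ normality for pairwise independent covariates and Lipschitz $E(X|W_j)$. Yu (2014) treated dependent covariates and efficiency. The curse for $H$ itself is now well understood (Han et al., 2019). These results do not say how much structure inference on $\beta$ requires, or what can be achieved once interactions are admitted.

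We answer these questions for every $\mathscr S$, for procedures that are valid conditionally on the design, as the classical $t$-interval is. Order the blocks so that $q_k=|S_k|$ is nonincreasing. Put $q_{K+1}=0$, $A_k=S_1\cup\dots\cup S_k$ and $a_k=|A_k|$, and define

$$\rho=\rho(\mathscr S)=\min_{1\le k\le K}\{(a_k\vee2)+(q_{k+1}\vee2)\},\qquad r_n=n^{-2/\rho}.\tag{1.3}$$

For a nondegenerate i.i.d. design, Theorem 1 shows that the rate $r_n$ is attainable from monotonicity alone. For normal errors and components with slopes bounded away from zero, it gives a lower bound that matches up to a logarithm in general, and exactly for the standard structures. Root-$n$ inference is then possible precisely when no block has more than two covariates. Beyond this range, the analogue of the dimensionality reduction principle of Stone (1985, 1994) fails. One trivariate component permits the rate $n^{-2/5}$, whereas two permit only $n^{-1/3}$.

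For continuously differentiable components, Theorem 2 attains the optimal constant without knowing $H$. Theorem 3 shows that, among the models (1.2), Cheng's additivity assumption is necessary as well as sufficient for reaching the efficiency bound. It also gives the constant for the general isotonic model with $J\ge3$. None of the results assumes smoothness of $E(X|W)$.

We use the modulus of continuity theory of Donoho (1994), Cai and Low (2004) and Armstrong and Kolesár (2018). The idea of a separate benchmark at each function is taken from Cai et al. (2013). They, and Kwon and Kwon (2020) in several dimensions, obtain adaptive intervals for the value of a monotone function at a point. Armstrong et al. (2020) treat a regression coefficient under a bound on a seminorm of the nuisance parameter, which the user must supply. Differencing of neighbors is classical (Yatchew, 1997), and Robins et al. (2008) used unusually close pairs. The single-block exponent $2/(J+2)$ agrees formally with the Hölder rate of Robins et al. (2009) at total smoothness one. To our knowledge, formula (1.3), its lower bound and the sharp results for monotone nuisance functions are new.

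Section 2 states the results and Section 3 describes the procedures. Section 4 gives examples, Section 5 discusses limitations, and Appendix A contains the proofs.

## 2. Main results

### 2.1. Preliminary analysis

We observe $(Y_i,X_i,W_i)$, $i\le n$. Throughout, the errors are i.i.d. and independent of the design $(X_i,W_i)_{i\le n}$, with mean zero, variance $\sigma^2>0$ and finite fourth moment. Bold letters denote vectors of sample values, so that $\mathbf H=(H(W_i))_{i\le n}$, and $\|\cdot\|$ is the Euclidean norm.

Fix $\alpha\in(0,1/2)$. A possibly randomized lower confidence limit $L$ is *honest* if

$$\limsup_{n\to\infty}\ \sup\ P(L>\beta\mid\text{design})\le\alpha,\tag{2.1}$$

where the supremum is over $\beta$, all $H$ of the form (1.2), and all values of the design. We judge $L$ by the $\gamma$-quantile of its excess length $\beta-L$, for a fixed $\gamma\in(\alpha,1)$. Replacing $X$ by $-X$ gives upper limits, and hence two-sided intervals of level $1-2\alpha$.

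Let $\mathscr M\subset\mathbb R^n$ be the set of all vectors $\mathbf H$ allowed by (1.2). It is a sum of polyhedral cones, hence closed, and it contains the constant vectors. Put

$$\mathscr V=\{v\in\mathbb R^n:\ v'\mathbf X=1,\ v'\theta\le0\text{ for all }\theta\in\mathscr M\}.$$

If $v\in\mathscr V$ depends only on the design, the bias of $v'\mathbf Y$ is $v'\mathbf H\le0$. Hence, with $z_u$ the standard normal $u$-quantile,

$$L_v=v'\mathbf Y-z_{1-\alpha}\sigma\|v\|$$

has conditional coverage at least $1-\alpha$ for every $n$ when the errors are normal. We report $-\infty$ if $\mathscr V$ is empty. The benchmark is the local modulus

$$\omega_n(\delta)=\sup\{t\ge0:d_n(t)\le\delta\},\qquad d_n(t)=\operatorname{dist}(\mathbf H+t\mathbf X,\mathscr M),$$

evaluated at $\delta_\gamma=\sigma(z_{1-\alpha}+z_\gamma)$. The next proposition is a version of Theorem 3.1 of Armstrong and Kolesár (2018).

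**Proposition 2.1.** (i) *For every design, every $\delta>0$ and every nonempty compact convex $\mathscr H\subset\mathscr M$,*

$$\min_{v\in\mathscr V}\Big\{\max_{\theta\in\mathscr H}(-v'\theta)+\delta\|v\|\Big\}=\sup\{t\ge0:\operatorname{dist}(\theta+t\mathbf X,\mathscr M)\le\delta\text{ for some }\theta\in\mathscr H\}.\tag{2.2}$$

*If the common value $t$ is finite, the minimizer is unique. If also $\mathscr H=\{\theta\}$, the minimizer is proportional to the residual $e$ from projecting $\theta+t\mathbf X$ on $\mathscr M$, and $\|e\|=\delta$.*

(ii) *For normal errors, every honest $L$ satisfies $\limsup_nP\{\beta-L<\omega_n(\delta_\gamma)\}\le\gamma$.*

It remains to evaluate $\omega_n$ and to attain it without knowing $H$.

### 2.2. Rate of convergence

The following conditions are used to evaluate length. None is needed for coverage.

**C1.** The $(X_i,W_i)$ are i.i.d., $W$ has a density $p$ with $C_0^{-1}\le p\le C_0$ on $[0,1]^J$, and $E\operatorname{Var}(X|W)>0$.

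**C2.** For some $c_0\in(0,1]$, each function $h_k(w_{S_k})-c_0\sum_{j\in S_k}w_j$ is monotone.

**C3.** Each $h_k$ is continuously differentiable on $[0,1]^{S_k}$.

**Theorem 1.** *Assume C1 and fix $\delta>0$.*

(i) *The weights $v^0\in\mathscr V$ of Section 3, which depend only on the design and on $\mathscr S$, satisfy $|\mathbf H'v^0|+\|v^0\|=O_P(r_n)$ for every $H$ of the form (1.2). Consequently $\mathbf Y'v^0-\beta$, $\beta-L_{v^0}$ and $\omega_n(\delta)$ are all $O_P(r_n)$.*

(ii) *If C2 holds, then $r_n/\omega_n(\delta)=O_P\{(\log n)^{K-1}\}$.*

(iii) *If C2 holds and some subfamily of $\mathscr S$ with at most two members has the same value of $\rho$, then $r_n/\omega_n(\delta)=O_P(1)$.*

**Remark 2.1.** Formula (1.3) can be read as follows. About $n^2t^{a_k}$ pairs of observations agree to within $t$ in the coordinates $A_k$. Differencing within these pairs removes the first $k$ components up to an error of order $t$. To detect a change $t$ in $\beta$, the pairs must outnumber $t^{-2}$ because of the noise. They must also outnumber the $t^{-q_{k+1}}$ parameters that describe the remaining components at resolution $t$. The noise thus acts like one more block of size two. Parts (ii) and (iii) show that no other use of the data improves the exponent.

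### 2.3. Sharp optimality and efficiency

Section 3 constructs data-driven weights $\widehat v\in\mathscr V$ and a variance estimator $\widehat\sigma^2$. Put

$$\widehat\beta=\widehat v'\mathbf Y,\qquad \widehat L=\widehat\beta-z_{1-\alpha}\widehat\sigma\|\widehat v\|.\tag{2.3}$$

**Theorem 2.** (i) *For normal errors with unknown variance, $\widehat L$ is honest. For general errors it is honest if $z_{1-\alpha}$ in (2.3) is replaced by $\alpha^{-1/2}$. Both statements also hold with $v^0$ in place of $\widehat v$.*

(ii) *Under C1–C3,*

$$-\widehat v'\mathbf H+\delta_\gamma\|\widehat v\|=\{1+o_P(1)\}\,\omega_n(\delta_\gamma).\tag{2.4}$$

*If the errors are also normal, then for every $\eta>0$,*

$$\liminf_nP\{\beta-\widehat L\le(1+\eta)\omega_n(\delta_\gamma)\}\ge\gamma.$$

Thus one procedure attains the bound of Proposition 2.1(ii) at every $H$ and every design distribution satisfying C1–C3.

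To compare this bound with the classical one, let

$$I=\inf E\Big\{X-\sum_kg_k(W_{S_k})\Big\}^2>0,$$

the infimum being over square integrable $g_k$. For normal errors the semiparametric variance bound is $\sigma^2/I$ (Chamberlain, 1992). It corresponds to an excess length with $\gamma$-quantile $\delta_\gamma/\sqrt{nI}$.

**Theorem 3.** *Assume C1–C3 and write $\delta=\delta_\gamma$.*

(i) *If $q_1=1$, then $\sqrt n\,\omega_n(\delta)\to\delta/\sqrt I$ in probability, and $\sqrt n(\widehat\beta-\beta)\xrightarrow{d}N(0,\sigma^2/I)$.*

(ii) *If $q_1\ge2$, there is $c>0$ such that $P\{\sqrt n\,\omega_n(\delta)\ge(1+c)\delta/\sqrt I\}\to1$.*

(iii) *Suppose that $K=1$ and $J\ge3$. Let $X_w,X_w^*$ be independent draws from the law of $X$ given $W=w$, and put*

$$I_J=\frac1{2(J+2)!}\int\frac{p(w)^2\,E|X_w-X_w^*|^{J+2}}{\prod_{j=1}^J\partial_jH(w)}\,dw,\qquad\tau=\Big(\frac{\delta^2}{I_J}\Big)^{1/(J+2)}.$$

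*Then $n^{2/(J+2)}\omega_n(\delta)\to\tau$ in probability, and*

$$n^{2/(J+2)}(\widehat\beta-\beta)\xrightarrow{d}N\Big(-\frac{J\tau}{J+2},\ \frac{4\sigma^2\tau^2}{(J+2)^2\delta^2}\Big).$$

**Remark 2.2.** The limit laws in Theorem 3 do not require normal errors. The negative mean in (iii) is intended, since $\widehat\beta$ is the statistic on which the optimal lower limit is based.

## 3. Computation algorithm

*Weights based on the design.* Let $k$ attain the minimum in (1.3). Write $A=A_k$, $a=a_k$, $b=q_{k+1}\vee2$ and $N=r_n^{-b}$. Let $\ell$ be the largest power of $1/2$ not exceeding $\min(r_n,n^{-1/a})$. Either $a\ge b$ or $(a,b)=(1,2)$, and in both cases

$$\ell\le r_n,\qquad n\ell^a\le1,\qquad n^2\ell^a\asymp N.\tag{3.1}$$

Divide $[0,1]^A$ into cubes of side $\ell$. Call $\{i,j\}$ a *pair* if some cube contains $W_{iA}$, $W_{jA}$ and no other sample point. Let $\mathscr H_0$ be the polytope of vectors $\mathbf G$ with $G=\sum_lg_l$, where $g_l$ is a monotone function of $w_{S_l}$ with values in $[0,1]$ and

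$$\sum_{\text{pairs }\{i,j\}}\ \sum_{l:S_l\subset A}|g_l(W_i)-g_l(W_j)|\le Nr_n.\tag{3.2}$$

Define $v^0$ as the minimizer in (2.2) with $\mathscr H=\mathscr H_0$ and $\delta=1$. This is a finite-dimensional convex program.

*Data-driven weights.* Let $m=\lceil\log n\rceil$ and divide $[0,1]^J$ into cubes of side $m^{-2}$. Let $\Pi$ be the projection on the span of $\mathbf X$ and the cube indicators, and put $\widehat\sigma^2=\|\mathbf Y-\Pi\mathbf Y\|^2/n$. Let $B_m$ be the tensor product Bernstein operator of degree $m$. Write $T_kf(w)=f(w_{S_k},0)$, and define

$$T=\mathrm{Id}-\prod_{k}(\mathrm{Id}-T_k)=\sum_kT_k\prod_{l<k}(\mathrm{Id}-T_l).\tag{3.3}$$

**Algorithm.**

*Pilot step.* Draw independent standard normal $Z_0,\dots,Z_n$. Regress $Y_i+n^{1/4}Z_i$ on $X_i$ and the cube indicators, taking the solution of minimum norm. Let $\bar H$ be the fitted step function. Put $\widetilde H=TB_m\bar H$ and $\widetilde\delta=(z_{1-\alpha}+z_\gamma)|\widehat\sigma+n^{-1/4}Z_0|$. If $\widetilde{\mathbf H}\notin\mathscr M$ or $\mathscr V$ is empty, report $\widehat L=-\infty$.

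*Weight step.* Fit model (1.2) by least squares to the pseudo-responses $\widetilde H(W_i)+tX_i$, and let $e(t)$ be the residual vector. Find $t>0$ with $\|e(t)\|=\widetilde\delta$, and set $\widehat v=e(t)/\{e(t)'\mathbf X\}$.

The function $\|e(t)\|$ is convex and vanishes at zero, so bisection applies. In the additive model each fit can use the cyclic pool adjacent violators algorithm of Bacchetti (1989). The added noise makes $\widehat v$ nearly independent of the errors without discarding observations. Randomization serves a similar purpose in selective inference (Tian and Taylor, 2018).

## 4. Examples

Table 1 evaluates (1.3) for the standard structures. Theorem 1(iii) applies in every row. For disjoint blocks, use the two largest. For all interactions of order $q$, use two blocks whose union is as large as possible.

**Table 1.** Optimal rates under C1, C2 and normal errors.

| Structure | $\rho$ | Rate |
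|---|---|---|
| Additive | $4$ | $n^{-1/2}$ |
| Any family with $q_1=2$ | $4$ | $n^{-1/2}$ |
| One block, $J\ge3$ | $J+2$ | $n^{-2/(J+2)}$ |
| Disjoint blocks, $q_2\ge2$ | $q_1+q_2$ | $n^{-2/(q_1+q_2)}$ |
| All blocks of size $q$, $2\le q\le J$ | $\min(2q,J+2)$ | $\min(n^{-1/q},n^{-2/(J+2)})$ |

For disjoint blocks, the second largest block affects the rate but the third does not. With overlaps, more blocks can matter. The family $\{1,2,3,4,5\}$, $\{1,2,3,4,6\}$, $\{1,2,3,4,7\}$ has $\rho=9$, while any two of its members give $\rho=8$.

## 5. Discussion

Monotonicity fixes the sign of the bias of suitable linear statistics. This permits honest inference with no bound on the nuisance function, and it allows the data to choose the weights.

The lower bounds concern the conditional requirement (2.1). They do not exclude faster rates when coverage is only averaged over the design, particularly if $E(X|W)$ is known to be smooth. We have not determined whether the logarithm in Theorem 1(ii) can always be removed. We have treated a scalar $X$, and we have not studied the limit law of the least squares estimator. The pilot in Section 3 was chosen to keep the proofs short, and its finite-sample performance has not been examined.

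## Appendix A. Proofs

Constants $c,C$ may change from line to line. Lipschitz constants refer to the maximum norm, and $\operatorname{osc}$ denotes supremum minus infimum. We begin with three standard facts.

**Lemma A.1.** *Let $f$ be monotone on a $q$-dimensional cube divided into $m^q$ congruent subcubes $R$. Then $\sum_R\operatorname{osc}_Rf\le qm^{q-1}\operatorname{osc}f$.*

**Lemma A.2.** (a) *Under C2, if $f_k$ is a function of $w_{S_k}$ with Lipschitz constant at most $c_0$, then $h_k+f_k$ is monotone.*

(b) *Let $|y_i|\le u$ for $i\in U$, and suppose that $y_i=y_j$ whenever $\|W_{iS}-W_{jS}\|_\infty\le r$. Then $y_i=f(W_{iS})$ on $U$ for some $f$ with $|f|\le u$ and Lipschitz constant at most $2u/r$.*

**Lemma A.3.** *If $\xi_1,\dots,\xi_M$ are independent and the class $\mathscr C$ has VC dimension at most $d$, then*

$$E\sup_{B\in\mathscr C}\Big|\sum_l\{1_B(\xi_l)-P(\xi_l\in B)\}\Big|\le C\sqrt{M(d+1)}.$$

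**Remark A.1.** In Lemma A.1 the oscillations telescope along each of at most $qm^{q-1}$ diagonals. Lemma A.2(a) is immediate, and (b) is Lipschitz extension followed by truncation. Lemma A.3 follows from symmetrization and from Corollary 2.2.8 and Theorem 2.6.4 of van der Vaart and Wellner (1996).

**Proof of Proposition 2.1.** The right side of (2.2) is the supremum of the $t\ge0$ for which $t\mathbf X$ lies in the closed convex set $\mathscr M-\mathscr H+\{e:\|e\|\le\delta\}$. On the polar cone of $\mathscr M$, the support function of this set is the nonnegative expression in braces in (2.2). Elsewhere it is infinite. Separation and homogeneity give (2.2). The criterion is coercive and strictly convex on $\mathscr V$, so the minimizer exists and is unique when $\mathscr V$ is nonempty. If $\mathscr H=\{\theta\}$, the minimizer satisfies

$$\delta\|v\|=v'(\theta+t\mathbf X)\le v'e\le\|v\|\,\|e\|\le\delta\|v\|.$$

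Equality holds throughout, which proves (i).

For (ii), fix the design and $0\le t<\omega_n(\delta_\gamma)$. There is $\theta\in\mathscr M$ such that $(\beta-t)\mathbf X+\theta$ lies within $\delta_\gamma$ of the true mean vector. Under the former mean, the event $\{L>\beta-t\}$ has probability at most $\alpha+o(1)$. By the Neyman–Pearson lemma, its true probability is at most $\Phi(\delta_\gamma/\sigma-z_{1-\alpha})+o(1)=\gamma+o(1)$, uniformly in $t$ and the design. Let $t\uparrow\omega_n(\delta_\gamma)$. □

**Proof of Theorem 1(i).** Each cube of side $\ell$ contains a pair with probability at most $Cn^2\ell^{2a}$. By Lemma A.1 on $[0,1]^A$, the left side of (3.2), evaluated at the true components, has expectation at most $Cn^2\ell^{a+1}\le CNr_n$. Hence, up to a constant vector, $\mathbf H$ lies in an $O_P(1)$ multiple of $\mathscr H_0$. Vectors in $\mathscr V$ are orthogonal to constants. It therefore suffices to show that the right side of (2.2), with $\mathscr H=\mathscr H_0$ and $\delta=1$, is $O_P(r_n)$.

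*Step 1: a supply of pairs.* By C1 there are $x_0$, $\eta>0$ and a set $\mathcal E$ of positive volume on which both $P(X\ge x_0+\eta|W)$ and $P(X\le x_0-\eta|W)$ are at least $\eta$. By the Lebesgue density theorem, some closed dyadic cube $D\subset(0,1)^J$ has at most a fraction $2^{-a-4}$ of its volume outside $\mathcal E$.

Call a cube $Q\subset D_A$ of side $\ell$ *good* if at most a fraction $2^{-a-3}$ of $Q\times D_{A^c}$ lies outside $\mathcal E$. At least half the cubes in $D_A$ are good. Let $M$ be the number of pairs in good cubes. By (3.1), $EM\asymp N$. The multinomial formula shows that two distinct cubes both contain pairs with probability at most $1+o(1)$ times the product of the two probabilities. Hence $M/EM\to1$ in probability.

*Step 2: the remaining blocks cannot explain the pairs.* Let $\Lambda\ge1$, and let $s\in[\Lambda r_n,2\Lambda r_n)$ be a power of $1/2$. Let $\mathscr G$ be the span of the indicators of dyadic cubes of side $s$ in the coordinates $S_l$, over all $S_l\not\subset A$. These blocks have $q_l\le b$, so $\dim\mathscr G\le K\Lambda^{-b}N$.

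Condition on the cubes containing $W_{1A},\dots,W_{nA}$. The observations remain independent. For $g\in\mathscr G$ and a pair $i<j$ in a good cube $Q$, consider the event

$$W_i,W_j\in D,\qquad W_{iA}\le W_{jA},\qquad X_i-X_j\ge2\eta,\qquad g(W_i)\le g(W_j).\tag{A.1}$$

Within $Q$, the function $g$ does not depend on $w_A$. Two independent uniform points of $Q\times D_{A^c}$ therefore satisfy the second and fourth conditions with probability at least $2^{-a-1}$. With probability at least $2^{-a-2}$, they satisfy these conditions and both lie in $\mathcal E$. By the density bounds, (A.1) has conditional probability at least some $c>0$ that does not depend on $g$, $Q$, $n$ or $\Lambda$.

As $g$ varies, the events (A.1) have VC dimension at most $\dim\mathscr G$. Lemma A.3 now gives a constant $c_1>0$ with the following property. For any $\epsilon>0$ we can choose $\Lambda$ so that, with probability at least $1-\epsilon-o(1)$, every $g\in\mathscr G$ has at least $c_1N$ pairs satisfying (A.1).

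*Step 3: conclusion.* Suppose that $\mathbf G+t\mathbf X=\mathbf F+e$, where $0\le t\le1$, $\mathbf G\in\mathscr H_0$, $F=\sum_lf_l$ has the form (1.2), and $\|e\|\le1$. With probability tending to one, some sample point lies above $D$ in every coordinate and another lies below it. Comparing $F$ at these two points gives $\sum_l\operatorname{osc}_Df_l\le K+4$.

For $S_l\not\subset A$, call a dyadic cube $R\subset D_{S_l}$ of side $s$ *rough* if $\operatorname{osc}_Rf_l+\operatorname{osc}_Rg_l>\Gamma s$. By Lemma A.1 there are at most $Cs^{-q_l}/\Gamma$ rough cubes. Let $N_R$ count the paired indices $i$ with $W_{iS_l}\in R$. Separating indices in the same pair from indices in different pairs gives

$$E\sum_RN_R^2\le C(n^2\ell^a+n^4\ell^{2a}s^{q_l})\le CN^2s^{q_l},$$

because $Ns^{q_l}\ge1$. By the Cauchy–Schwarz inequality, the number of pairs meeting a rough cube is at most $\Gamma^{-1/2}O_P(N)$, uniformly in $F$, $G$ and $\Gamma$.

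Define $g\in\mathscr G$ by replacing each $f_l-g_l$ with $S_l\not\subset A$ by its value at the lower corner of each cube of side $s$, and summing. From the pairs satisfying (A.1) for this $g$, discard:

- those meeting a rough cube;
- those contributing more than $\Gamma r_n$ to (3.2), of which there are at most $N/\Gamma$;
- those with $e_i^2+e_j^2>\Gamma/N$, of which there are at most $N/\Gamma$.

For large $\Gamma$, with probability at least $1-2\epsilon-o(1)$, some pair remains whatever $F$, $G$ and $t$ are. For that pair, $f_l(W_i)\le f_l(W_j)$ whenever $S_l\subset A$. Hence

$$2\eta t\le(F-G)(W_i)-(F-G)(W_j)+e_i-e_j\le\Gamma r_n+2K\Gamma s+(2\Gamma/N)^{1/2}.$$

Since $b\ge2$, the right side is $O(r_n)$. The feasible values of $t$ in (2.2) form an interval containing zero, so the restriction $t\le1$ loses nothing. □

**Proof of Theorem 1(ii).** If $q_1=1$, the bound $d_n(t)\le t\sqrt n$ suffices. Otherwise we perturb only the components with $q_k\ge2$, and we now write $K$ for their number. By (1.3),

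$$\rho\le2q_1,\qquad\rho\le a_{k-1}+q_k\quad(2\le k\le K),\qquad\rho\le a_K+2.\tag{A.2}$$

Put $r=\epsilon r_n$ with $\epsilon$ small. Call two indices *$k$-close* if $\|W_{iS_k}-W_{jS_k}\|_\infty\le r$.

*Step 1: a hierarchy of clusters.* A *1-cluster* is a connected component of the 1-closeness graph with at least two members. Suppose that the $(k-1)$-clusters are defined, and let $U_{k-1}$ be their union. Choose a spanning forest of the $k$-closeness graph on $U_{k-1}$. Contract each $(k-1)$-cluster to a vertex. The forest becomes a multigraph, possibly with loops.

The union of the $(k-1)$-clusters in a component of this multigraph is a *$k$-group*. It is a *$k$-cluster* if the component is not a tree. Let $\nu=3\log n$. Step 3 will show that, for small $\epsilon$,

$$E|U_K|\le Cn^2r^{a_K},\qquad P(\text{some group has more than }\nu\text{ members})\to0,\tag{A.3}$$

where $C$ does not depend on $\epsilon$.

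*Step 2: absorbing the regressor.* Assume that all groups have at most $\nu$ members. Let $k\ge2$, and let $y\in\mathbb R^n$ be bounded by $u$ and constant on each $k$-cluster. We construct a function $f_k$ of $w_{S_k}$ such that $y-\mathbf f_k$ is constant on each $(k-1)$-cluster.

On the $k$-clusters put $f_k=0$. Every other $k$-group is a tree of $(k-1)$-clusters $\mathcal C$. There put $f_k(W_i)=y_i+\lambda_{\mathcal C}$ for $i\in\mathcal C$. Choose $\lambda_{\mathcal C}=0$ at a root, and determine the other constants successively so that $f_k$ agrees at the two ends of each tree edge. Each step changes the constant by at most $2u$, so $|f_k|\le(2\nu-1)u$.

These values agree along the spanning forest, and hence at any two $k$-close members of $U_{k-1}$. Lemma A.2(b) extends $f_k$ with the same bound and with Lipschitz constant at most $4\nu u/r$. The new vector $y-\mathbf f_k$ is bounded by $2\nu u$.

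Start from $y_i=tX_i1\{i\notin U_K\}$ and apply this construction for $k=K,\dots,2$. The remaining vector is constant on the components of the 1-closeness graph, so Lemma A.2(b) represents it as $\mathbf f_1$. Thus $y=\sum_k\mathbf f_k$, and every $f_k$ has Lipschitz constant at most $2(2\nu)^{K-1}t/r$.

Take $t=c_0r/\{2(2\nu)^{K-1}\}$. Lemma A.2(a) gives $\mathbf H+y\in\mathscr M$, so $d_n(t)^2\le r^2|U_K|$. By (A.2) and (A.3),

$$P\{\omega_n(\delta)<t\}\le C\epsilon^\rho/\delta^2+o(1),$$

which is the assertion.

*Step 3: proof of (A.3).* We count edge-colored graphs on subsets of $\{1,\dots,n\}$, defined recursively.

- A *1-diagram* is a tree on at least two indices, with edges of color 1.
- For $k\ge2$, an *open $k$-diagram* consists of $m\ge1$ vertex-disjoint $(k-1)$-diagrams, connected by $m-1$ edges of color $k$.
- A *$k$-diagram* is an open $k$-diagram with one more edge of color $k$, such that the edges of color $k$ form a forest on the indices.

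A diagram *occurs* if each edge of color $l$ joins $l$-close indices. By induction, every $k$-group is the vertex set of an occurring open $k$-diagram, and every $k$-cluster is the vertex set of an occurring $k$-diagram.

Let $\pi(\mathsf D)$ be the probability that $\mathsf D$ occurs when the $W_i$ are uniform on the torus and distances are measured on the torus. The actual probability is at most $C_0^{|\mathsf D|}\pi(\mathsf D)$, where $|\mathsf D|$ is the number of vertices. Put $\bar r=2r$. A 1-diagram on $s$ vertices has $\pi=\bar r^{q_1(s-1)}$. An open $k$-diagram built from $\mathsf D_1,\dots,\mathsf D_m$ has

$$\pi=\bar r^{q_k(m-1)}\prod_u\pi(\mathsf D_u).\tag{A.4}$$

To see this, translate the points of each $\mathsf D_u$ by an independent uniform vector. This changes neither their joint law nor the occurrence of $\mathsf D_u$.

For a $k$-diagram, $\pi$ is at most $\bar r^{a_k-a_{k-1}}$ times (A.4). Indeed, the coordinates are independent, and a coordinate in $A_k\setminus A_{k-1}$ is constrained only by edges of color $k$. These form a forest with $m$ edges, so such a coordinate contributes $\bar r^m$ instead of $\bar r^{m-1}$. In the other coordinates we ignore the last edge.

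Let $\Psi_k(\lambda)=\sum\lambda^{|\mathsf D|}\pi(\mathsf D)$, summed over $k$-diagrams, and let $\Psi_k^o(\lambda)$ be the same sum over open $k$-diagrams. By (A.2), $n\bar r^{q_1}$ is small when $\epsilon$ is small. Cayley's formula then gives

$$\Psi_1(\lambda)\le\sum_{s\ge2}\frac{n^s}{s!}s^{s-2}\lambda^s\bar r^{q_1(s-1)}\le C_\lambda n^2\bar r^{q_1}.$$

Disjoint sets of sizes $s_1,\dots,s_m$ with sum $s$ can be connected by $m-1$ edges in $s^{m-2}\prod_us_u$ ways (Moon, 1970). There are at most $s^2$ choices for an extra edge. The $m$ diagrams are unordered, and $(s^m/m!)\prod_us_u\le e^{2s}$. Therefore

$$\max\{\Psi_k^o(\lambda),\ \bar r^{-(a_k-a_{k-1})}\Psi_k(\lambda)\}\le\sum_{m\ge1}\Psi_{k-1}(e^2\lambda)^m\,\bar r^{q_k(m-1)}.$$

Suppose that $\Psi_{k-1}(e^2\lambda)\le Cn^2\bar r^{a_{k-1}}$. By (A.2), this geometric series has ratio at most $C(2\epsilon)^\rho$. Induction shows that, for each $\lambda$ and all small $\epsilon$,

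$$\Psi_k(\lambda)\le C_\lambda n^2\bar r^{a_k},\qquad\Psi_k^o(\lambda)\le C_\lambda n^2.$$

Finally, $E|U_K|\le\Psi_K(eC_0)$, and the probability in (A.3) is at most $e^{-\nu}\sum_{k\ge2}\Psi_k^o(eC_0)=O(1/n)$. □

**Proof of Theorem 1(iii).** If one block has the same $\rho$ as $\mathscr S$, apply the preceding proof to that block alone. Otherwise there are blocks $S,S'$ with $\rho=\min(|S|+|S'|,\ |S\cup S'|+2)$. We use a first moment bound for cycles, as in the minimum mean cycle problem (Mathieu and Wilson, 2013).

For a cycle of distinct indices $i_1,j_1,\dots,i_m,j_m$, with $m\ge1$ and $i_{m+1}=i_1$, define

$$\mathrm{len}=\sum_{u=1}^m\big(\|W_{i_uS}-W_{j_uS}\|_1+\|W_{j_uS'}-W_{i_{u+1}S'}\|_1\big).$$

Let $t=\epsilon r_n$. Call the cycle *short* if $\mathrm{len}\le2mt/c_0$, and let $U$ be the set of indices on short cycles.

A coordinate in exactly one of $S,S'$ appears in $m$ disjoint edges. A coordinate in both appears along a path of $2m-1$ edges, once one edge is dropped. Hence

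$$Ee^{-\mathrm{len}/t}\le C_0^{2m}(2t)^{m(|S|+|S'|)-|S\cap S'|}.$$

Markov's inequality gives, for small $\epsilon$,

$$E|U|\le\sum_{m\ge1}2m\,(nC_0e^{1/c_0})^{2m}(2t)^{m(|S|+|S'|)-|S\cap S'|}\le Cn^2t^{|S\cup S'|}.$$

Now let $v$ lie in the polar cone of $\mathscr M$, with $\|v\|\le1$. Its positive and negative parts have equal mass, and every monotone function of $w_S$ has no larger integral under the positive part. By Strassen (1965), there is a transport plan from the positive part to the negative part that sends $i$ to $j$ only if $W_{iS}\le W_{jS}$. The same holds for $S'$.

The first plan and the reversal of the second form a circulation. Decompose it into simple cycles $\mathcal C$ with weights $\lambda_{\mathcal C}\ge0$, so that $\sum_{\mathcal C\ni i}\lambda_{\mathcal C}=|v_i|$. The other components of $H$ have nonpositive inner product with $v$. By C2,

$$v'(\mathbf H+t\mathbf X)\le\sum_{\mathcal C}\lambda_{\mathcal C}\{t|\mathcal C|-c_0\,\mathrm{len}(\mathcal C)\}\le t\sum_{i\in U}|v_i|\le t|U|^{1/2}.$$

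The supremum of the left side over such $v$ is $d_n(t)$. Thus $Ed_n(t)^2\le Cn^2t^{|S\cup S'|+2}\le C\epsilon^\rho$, and Markov's inequality finishes the proof. □

**Proof of Theorem 2.** (i) Fix the design and the mean vector $\mu$, and put $s^2=\sigma^2+\|\mu-\Pi\mu\|^2/n$. Then

$$n(\widehat\sigma^2-s^2)=2(\mu-\Pi\mu)'\boldsymbol\varepsilon+(\|\boldsymbol\varepsilon\|^2-n\sigma^2)-\|\Pi\boldsymbol\varepsilon\|^2.$$

The rank of $\Pi$ is at most $m^{2J}+1$. Hence $E|\widehat\sigma-s|\le E|\widehat\sigma^2-s^2|/s\le Cn^{-1/2}$, uniformly in the design and in $\mu$. In particular, $\widehat\sigma\ge\sigma-o_P(1)$ uniformly.

The weights $\widehat v$ are a function of $\Pi(\mathbf Y+n^{1/4}\mathbf Z)$ and $\widehat\sigma+n^{-1/4}Z_0$. Given $\boldsymbol\varepsilon$, these are jointly normal. Their conditional law is within total variation distance

$$n^{-1/4}\|\Pi\boldsymbol\varepsilon\|+n^{1/4}|\widehat\sigma-s|$$

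of the normal law with the same covariance and mean $(\Pi\mu,s)$. This distance has expectation $O(m^Jn^{-1/4})$. Up to a uniformly vanishing error in probability, we may therefore treat $\widehat v$ as independent of $\boldsymbol\varepsilon$.

Put $\xi=\widehat v'\boldsymbol\varepsilon/(\sigma\|\widehat v\|)$. Since $\widehat v'\mathbf H\le0$, the event $\widehat L>\beta$ implies $\sigma\xi>z_{1-\alpha}\widehat\sigma$. Under independence, $\xi$ has mean zero and variance one given $\widehat v$, and it is normal if the errors are. This proves (i), using Chebyshev's inequality for general errors. The same argument applies to $v^0$.

(ii) Let $\Pi_0$ project on the cube indicators, and let $V=X-E(X|W)$. The norm $\|\mathbf X-\Pi_0\mathbf X\|$ is at least the distance from $\mathbf V$ to a subspace of dimension at most $m^{2J}+1$ determined by the $W_i$. Hence

$$\|\mathbf X-\Pi_0\mathbf X\|^2/n\ge EV^2-o_P(1).$$

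Also $\|\mathbf H-\Pi_0\mathbf H\|\le C\sqrt n\,m^{-2}$. It follows that the pilot slope has error $O_P(m^{-2})$, and that $\widehat\sigma\to\sigma$ and $\widetilde\delta\to\delta_\gamma$ in probability. With probability tending to one, every cube contains at least $cnm^{-2J}$ points. The cube averages of $\varepsilon_i+n^{1/4}Z_i$ are therefore uniformly $O_P(m^{2J}n^{-1/4})$, and $\|\bar H-H\|_\infty=O_P(m^{-2})$.

Bernstein polynomials satisfy $\|\partial_jB_mf\|_\infty\le2m\|f\|_\infty$, and $B_mH\to H$ in $C^1$. Thus the Lipschitz constant of $B_m\bar H-H$ is $o_P(1)$. The $T_k$ are commuting idempotents, so $TH=H$. By (3.3), $\widetilde H-H$ is a sum of functions of the $w_{S_k}$, each with Lipschitz constant $o_P(1)$.

By Lemma A.2(a), for any $\eta\in(0,1)$ both vectors $\eta\mathbf H\pm(\widetilde{\mathbf H}-\mathbf H)$ lie in $\mathscr M$ with probability tending to one. On this event $\widetilde{\mathbf H}\in\mathscr M$, and

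$$(1-\eta)(-v'\mathbf H)\le-v'\widetilde{\mathbf H}\le(1+\eta)(-v'\mathbf H)\qquad\text{for all }v\in\mathscr V.$$

The criteria in (2.2) for $(\widetilde{\mathbf H},\widetilde\delta)$ and for $(\mathbf H,\delta_\gamma)$ therefore have ratio $1+o_P(1)$, uniformly on $\mathscr V$. This set is nonempty with probability tending to one, by Theorem 1(i). By Proposition 2.1, $\widehat v$ minimizes the first criterion, and (2.4) follows. Finally,

$$\beta-\widehat L=\{1+o_P(1)\}\omega_n(\delta_\gamma)-\sigma\|\widehat v\|(z_\gamma+\xi),$$

and $P(\xi\ge-z_\gamma)\to\gamma$ for normal errors. □

**Proof of Theorem 3.** We first evaluate the modulus in the three cases and then derive the limit laws.

*The modulus in (i).* Let $t=u/\sqrt n$ with $u>0$. If $g$ is additive with Lipschitz components, then $\mathbf H+t\mathbf g\in\mathscr M$ for large $n$, so $d_n(t)\le t\|\mathbf X-\mathbf g\|$. Such $g$ are dense among the square integrable additive functions. Hence $d_n(t)\le u\sqrt I+o_P(1)$.

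For the converse, let $\widetilde X$ be the residual from the $L_2(P)$ projection of $X$ on the closure of the additive functions. Thus $E\widetilde X^2=E\widetilde XX=I$. Choose a bounded $\psi_0(X,W)$ within $\eta$ of $\widetilde X$ in $L_2(P)$ that vanishes unless $W\in D=[\kappa,1-\kappa]^J$, for some $\kappa\in(0,1/4)$.

Let $\phi$ be the projection of $p(w)E(\psi_0|W=w)$ on the additive functions in $L_2(D,dw)$. It is given by marginal averages, so it is bounded. Extend its centered components by zero to obtain an additive $\bar\phi$ on $[0,1]^J$. Then

$$\|\phi\|_{L_2(D)}^2=E\psi_0\bar\phi=E(\psi_0-\widetilde X)\bar\phi\le C\eta\|\phi\|_{L_2(D)}.$$

The function $\psi=\psi_0-\phi1_D/p$ is therefore bounded, vanishes off $D$, is orthogonal to all additive functions, and lies within $C\eta$ of $\widetilde X$.

Write $\mathbf H+t\mathbf X=\mathbf F+e$, where $\mathbf F$ is the projection on $\mathscr M$. Since $\|e\|\le u$, only boundedly many $|e_i|$ exceed any fixed positive level. The number of sample points in each fixed cube tends to infinity. Monotonicity of $F$ and continuity of $H$ then give $\sup_D|F-H|=o_P(1)$.

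In particular, the components of $F$ have bounded oscillation on $D$ with probability tending to one. On that event $\psi(H-F)$ belongs to a fixed Donsker class, because uniformly bounded monotone functions of one variable have bracketing entropy of order $1/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). It has mean zero, and its $L_2$ norm tends to zero. Asymptotic equicontinuity gives

$$n^{-1/2}\boldsymbol\psi'e=uE\psi X+o_P(1).$$

Apply the Cauchy–Schwarz inequality and let $\eta\to0$. We obtain $d_n(u/\sqrt n)\to u\sqrt I$. Since $d_n$ is nondecreasing, $\sqrt n\,\omega_n(\delta')\to\delta'/\sqrt I$ for every $\delta'>0$.

*The modulus in (ii).* Let $u_0=2\delta/\sqrt I$ and $t=u/\sqrt n$ with $u\le u_0$. Call $i$ *isolated* if no other $W_{jS_1}$ is within $r=8u_0/(c_0\sqrt n)$ of $W_{iS_1}$. By Lemma A.2(b), the vector $(tV_i1\{i\text{ isolated}\})_{i\le n}$ extends to a function of $w_{S_1}$ with Lipschitz constant at most $c_0/2$.

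Let $g=\sum_kg_k(w_{S_k})$ have Lipschitz components. Adding both this function and $tg$ to $H$ preserves the form (1.2) for large $n$. The law of large numbers, applied conditionally on the $W_i$, gives

$$d_n(t)^2\le u^2\{E(X-g)^2-\zeta_n+o_P(1)\},\qquad\zeta_n=\frac1n\sum_{i\text{ isolated}}\operatorname{Var}(X_i|W_i).$$

Since $q_1\ge2$, we have $E\zeta_n\ge\{1-C_0(2r)^{q_1}\}^{n-1}EV^2\ge2c_2$ for large $n$ and some $c_2\in(0,I/2]$. Only boundedly many isolated points lie within $r$ of any location, so changing one $W_i$ changes $\zeta_n$ by $O(1/n)$. By the bounded differences inequality, $\zeta_n-E\zeta_n=o_P(1)$.

Choose $g$ with $E(X-g)^2\le I+c_2/2$, and take $u=\delta/\sqrt{I-c_2}$. Then $P\{d_n(t)\le\delta\}\to1$, which proves (ii).

*The modulus in (iii).* Let $t=ur_n$, so that $nt^J\to0$. Join $i$ and $j$ if $W_i\le W_j$ and $H(W_j)-H(W_i)\le2t$. By C2, joined points are within $2t/c_0$ of each other.

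Compute the isotonic regression of $\mathbf H+t\mathbf X$ separately on each connected component. Isotonic regression preserves order and commutes with adding constants, so every fitted value is within $t$ of $H(W_i)$. The constraints between different components then hold automatically. These fits therefore form the projection on $\mathscr M$.

A singleton contributes nothing to $d_n(t)^2$. A component $\{i,j\}$ with $W_i\le W_j$ contributes

$$\chi_{ij}=\tfrac12\{t(X_i-X_j)-H(W_j)+H(W_i)\}_+^2\,1\{W_i\le W_j\},$$

and $\chi_{ij}$ vanishes for points that are not joined. A larger component contributes at most $t^2$ per vertex. The number of vertices and edges in larger components is at most a constant times the number of two-edge paths, whose expectation is $O(n^3t^{2J})$. Hence

$$d_n(t)^2=\sum_{i\ne j}\chi_{ij}+O_P(n^3t^{2J+2})=\sum_{i\ne j}\chi_{ij}+o_P(1).$$

The sum has variance $O(n^2t^{J+4}+n^3t^{2J+4})=o(1)$. To find its mean, substitute $W_j=W_i+ty$, where $y\ge0$ ranges over a bounded set, and represent $X$ by its conditional quantile function. Translation is continuous in $L_1$, both for that function and for $p$. Moreover,

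$$\int_{y\ge0}\tfrac12\{x-y'\nabla H(w)\}_+^2\,dy=\frac{x_+^{J+2}}{(J+2)!\prod_j\partial_jH(w)}.$$

Bounded convergence gives $d_n(ur_n)^2\to u^{J+2}I_J$ in probability. Thus $\omega_n(\delta')/r_n\to(\delta'^2/I_J)^{1/(J+2)}$ for every $\delta'>0$.

*The limit laws.* In (i) and (iii), $\omega_n(\delta')/r_n$ converges to a differentiable function $\Omega(\delta')$. By (2.2),

$$\omega_n(\delta')\le-\widehat v'\mathbf H+\delta'\|\widehat v\|$$

for all $\delta'>0$, and (2.4) gives asymptotic equality at $\delta$. Letting $\delta'$ approach $\delta$ from both sides yields, in probability,

$$\|\widehat v\|/r_n\to\Omega'(\delta),\qquad-\widehat v'\mathbf H/r_n\to\Omega(\delta)-\delta\Omega'(\delta).$$

Now $\widehat\beta-\beta=\widehat v'\mathbf H+\sigma\|\widehat v\|\xi$. By the near independence proved for Theorem 2, the stated laws follow from the Lindeberg theorem once we show that $\|\widehat v\|_\infty/\|\widehat v\|=o_P(1)$.

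In (iii), $\widehat v$ is proportional to the residual $e(t)$ of the weight step, where $t=O_P(r_n)$. This residual has Euclidean norm $\widetilde\delta$ and, by order preservation, maximum norm at most $2t$. The claim follows.

In (i), let $g$ be additive with Lipschitz components. Then $C\mathbf H\pm\mathbf g\in\mathscr M$ for some $C$, so $|\widehat v'\mathbf g|\le C|\widehat v'\mathbf H|=o_P(1)$. Thus $\widehat v'(\mathbf X-\mathbf g)\to1$. The cosine of the angle between $\widehat v$ and $\mathbf X-\mathbf g$ tends to $\{I/E(X-g)^2\}^{1/2}$, which can be made arbitrarily close to one. Since $\mathbf X-\mathbf g$ has bounded entries and norm of order $\sqrt n$, the claim follows here too. □
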